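# Coupled $Q$-learning without a replay buffer

Claude

*Autonomous unpublished manuscript*

## Abstract

Coupled $Q$-learning (CQL) is a variant of $Q$-learning with linear function approximation. It is known to converge when transitions are drawn independently from a fixed replay buffer and the target network runs on the slower of two time scales. We ask what it does on an *arbitrary* sequence of transitions. On a finite problem it never diverges: if the ratio $\alpha_t/\beta_t$ of the target and main step sizes is non-increasing, both networks obey one deterministic bound, whatever produces the data. Equal and constant step sizes are allowed. With decaying step sizes, CQL converges whenever the data have non-degenerate limiting frequencies. For infinite problems we find the exact separation of time scales required: the target network is bounded on every sequence if and only if $(\alpha_t/\beta_t)\sum_{s\le t}\alpha_s$ is bounded. Finally, we show that the condition on the ratio cannot be dropped, that the bound must be exponential in the number of features, and that $\epsilon$-greedy CQL can oscillate forever in a tabular problem.

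## 1 Introduction

This paper is about the stability of $Q$-learning with linear function approximation when nothing is assumed about the source of the data. The standard algorithm can diverge even under a fixed sampling distribution [2, 3]. Inspired by DQN [4], Carvalho, Melo and Santos [1] proposed a remedy, CQL, in which the target network does not copy the main network. Instead, it averages the main network's predictions on the visited state-action pairs, each multiplied by its feature vector.

Their convergence theorem needs independent samples from a fixed buffer and step sizes with $\alpha_t=o(\beta_t)$. Two of their experiments, however, are run online with constant step sizes, and in one of them the most often selected setting is $\alpha=\beta$. They infer that the buffer is unnecessary. We determine to what extent this is true.

Later work does not settle the matter. Several methods obtain stability by adding projections, weight decay or truncation [5, 6, 7], and the main update of CQL has none of these. Unmodified linear $Q$-learning is bounded under specially designed softmax behavior policies [8, 9], but other behavior policies destabilize it [10]. Analyses of target networks without separated time scales keep the sampling distribution fixed [11, 12]. The two time-scale theory with Markov noise in [13] assumes bounded iterates, which is the main point at issue here.

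We treat the data as an arbitrary deterministic sequence. This covers history-dependent behavior, prioritized replay and changing environments. We prove three results.

- On a finite problem, both networks are bounded uniformly over all sequences, with no separation of time scales (Theorem 1).
- If the sequence has limiting frequencies, CQL converges to the limit found in [1], again with no separation (Theorem 2).
- On infinite problems separation is needed, and we give the necessary and sufficient amount. It is strictly more than $\alpha_t=o(\beta_t)$ (Theorem 3).

Three counterexamples mark the limits of these results. The last shows that online CQL need not converge, even without function approximation.

Our proofs use several classical ideas. Inequality (4) below is the $H^\infty$ property of the least-mean-squares filter [14], and combining it with the target update is a small-gain argument [15]. Boundedness under an arbitrary ordering of finitely many updates is known for the perceptron [16] and for products of projections [17, 18, 19]. Theorem 1 belongs to that tradition. Its additional difficulty is that the regression targets are not bounded in advance: they are a nonlinear function of a second iterate, which the first one drives.

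**Notation:**

We write $\|\cdot\|$ for the Euclidean norm, $\operatorname{dist}(v,S)$ for the distance from a vector to a subspace, and $\mathbb E_\mu$ for expectation over a transition with distribution $\mu$.

## 2 Background

We consider a Markov decision problem (MDP) with countable state space $\mathcal X$, finitely many actions in each state, discount $\gamma\in[0,1)$, and rewards bounded in absolute value by $\rho>0$. Put $U=\rho/(1-\gamma)$. Action values are represented as $Q_w(x,a)=\phi(x,a)^Tw$, with $\phi(x,a)\in\mathbb R^K$. Terminal states have zero features.

A *transition* is a tuple $o=(x,a,r,x')$ with $|r|\le\rho$. Its target at parameter $u$ is
$$y_o(u)=r+\gamma\max_{a'}\phi(x',a')^Tu .$$
A *stream* is any sequence of transitions $o_0,o_1,\dots$, and we abbreviate $\phi_t=\phi(x_t,a_t)$ and $y_t=y_{o_t}$. A stream need not be a trajectory, although all our counterexamples are trajectories or sequences of episodes.

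### 2.1 Coupled $Q$-learning

CQL updates a target network $u$ and a main network $v$ by
$$u_{t+1}=(1-\alpha_t)u_t+\alpha_t\phi_t\phi_t^Tv_t,\tag{1a}$$
$$v_{t+1}=v_t+\beta_t\phi_t\big(y_t(u_t)-\phi_t^Tv_t\big).\tag{1b}$$

If all feature vectors have norm at most 1, then
$$|y_o(u)-y_o(u')|\le\gamma\|u-u'\|,\qquad |y_o(u)|\le(1-\gamma)U+\gamma\|u\|.\tag{2}$$
For a distribution $\mu$ with $\Sigma_\mu=\mathbb E_\mu[\phi\phi^T]$ non-singular, Banach's fixed-point theorem therefore gives a unique solution of
$$u^*=\mathbb E_\mu[\phi\,y_o(u^*)],\qquad v^*=\Sigma_\mu^{-1}u^*.\tag{3}$$
This is the limit obtained in [1] under independent sampling from $\mu$. It is biased, because (1a) effectively shrinks the discount factor [7]. We study the dynamics of the algorithm and do not remove this bias.

## 3 Coupled $Q$-learning on arbitrary streams

Let $\kappa_t=\alpha_t/\beta_t$. We use the following assumptions.

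**(A)** $\|\phi(x,a)\|\le1$ for all $(x,a)$.

**(B)** The step sizes are positive, $\alpha_t+\beta_t\le\frac12$, and $\kappa_t$ is non-increasing.

**(C)** The map $\phi$ takes finitely many values, not all zero.

Assumption (A) is the normalization of [1]. Assumption (B) holds for all the step sizes used in the experiments of [1]. Assumption (C) holds for any non-zero features on a finite MDP.

The analysis starts from an energy inequality that holds for each single update.

**Lemma 1.** *If $\|\psi\|\le1$ and $0\le\beta\le1$, then for every vector $q$ and scalar $y$,*
$$\|q+\beta\psi(y-\psi^Tq)\|^2\le\|q\|^2+\beta\big(y^2-(\psi^Tq)^2\big).\tag{4}$$
*Under (A) and (B), on every stream,*
$$\|u_{t+1}\|^2+\kappa_t\|v_{t+1}\|^2\le\|u_t\|^2+\kappa_t\|v_t\|^2+(1-\gamma)\alpha_t\big(U^2-\|u_t\|^2\big).\tag{5}$$

*Proof.* Put $\hat y=\psi^Tq$. The left side of (4) is at most $\|q\|^2+2\beta\hat y(y-\hat y)+\beta(y-\hat y)^2$, which equals the right side. By convexity and by (4), respectively,
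$$\|u_{t+1}\|^2\le(1-\alpha_t)\|u_t\|^2+\alpha_t(\phi_t^Tv_t)^2,$$
$$\kappa_t\|v_{t+1}\|^2\le\kappa_t\|v_t\|^2+\alpha_ty_t(u_t)^2-\alpha_t(\phi_t^Tv_t)^2 .$$
The last terms cancel when we add. Finally, (2) and convexity give $y_t(u_t)^2\le(1-\gamma)U^2+\gamma\|u_t\|^2$. $\square$

### 3.1 Stability analysis

Under (C), let $\mathcal S$ be the finite family of subspaces spanned by sets of feature vectors, including $\{0\}$. Define
$$\eta=\min\{\operatorname{dist}(\phi(x,a),S): S\in\mathcal S,\ \phi(x,a)\notin S\}\in(0,1],\qquad g=\frac{2(1+\kappa_0)}{\eta^2}.$$

**Theorem 1.** *Assume (A)–(C). For every initial condition there is a finite $M$ such that $\|u_t\|+\|v_t\|\le M$ for all $t$ and all streams. If $\kappa_t\equiv\kappa$ and $u_0=v_0=0$, then*
$$\|v_t\|^2\le4g^KU^2,\qquad\|u_t\|^2\le(1+4\kappa g^K)U^2 .$$

We comment on the statement before proving it. It requires no exploration, mixing, non-singular covariance or decay of the step sizes. The proof uses the targets only through the second bound in (2), so the maximum can be replaced by an average under any changing policy.

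The factor $\phi_t\phi_t^T$ in (1a) is essential. With the usual soft update $u_{t+1}=(1-\alpha)u_t+\alpha v_t$, the theorem fails for every $\gamma>0$. To see this, take one state, zero rewards, and two actions with features $1$ and $s\in(0,\gamma)$, and always play the second. Positive iterates are then multiplied by
$$\begin{pmatrix}1-\alpha&\alpha\\ \beta\gamma s&1-\beta s^2\end{pmatrix},$$
whose Perron root exceeds 1.

Inequality (5) alone does not give boundedness, since $v_t$ can keep growing while $\|u_t\|<U$. Theorem 3 shows that this does happen without (C). We exclude it by controlling the distance from $v_t$ to every subspace in $\mathcal S$ at once.

#### 3.1.1 Proof of Theorem 1

*Proof.* Let $G=2g^K$ and $\kappa_\infty=\lim_t\kappa_t$. Fix $\tau$ with $G(\kappa_\tau-\kappa_\infty)\le\frac12$. By (5), the iterates up to time $\tau$ are bounded uniformly over streams. Set
$$Y=\max\{U,\|u_\tau\|\},\qquad F=2\big(\|v_\tau\|^2+GY^2\big),\qquad Z=Y^2+(\kappa_\tau-\kappa_\infty)F .$$
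Define $R_0=0$ and $R_{d+1}=g(Z+R_d)$. Since $g\ge2$, for $d\le K$ we have
$$R_d\le GZ\le GY^2+F/2=F-\|v_\tau\|^2 .\tag{6}$$

We prove by induction on $t\ge\tau$ that
$$\operatorname{dist}(v_t,S)^2\le F-R_{\dim S}\quad\text{for all }S\in\mathcal S,\tag{7a}$$
$$\|u_t\|^2+\kappa_t\|v_t\|^2\le Y^2+\kappa_\tau F.\tag{7b}$$
Both hold at $t=\tau$, by (6). Suppose they hold at time $t$. Taking $S=\{0\}$ gives $\|v_t\|^2\le F$.

*Inequality (7b).* The right side of (5) is a convex combination of $\|u_t\|^2+\kappa_t\|v_t\|^2$ and $U^2+\kappa_t\|v_t\|^2$. Each is at most $Y^2+\kappa_\tau F$. Since $\kappa_{t+1}\le\kappa_t$, (7b) holds at time $t+1$.

*Inequality (7a).* Fix $S\in\mathcal S$ of dimension $d$. If $\phi_t\in S$, the update does not change the distance to $S$. Suppose then that $\phi_t\notin S$.

Write $v_t=p+q$ with $p\in S$ and $q\perp S$. Let $\psi$ be the component of $\phi_t$ orthogonal to $S$, and let $s=\|\psi\|^2\ge\eta^2$. Put $D=F-\|q\|^2$, so that $D\ge R_d$ by (7a). We make three estimates.

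First, $\|p\|^2=\|v_t\|^2-\|q\|^2\le D$, and so
$$(\phi_t^Tp)^2\le(1-s)D.$$
Second, (7b) gives $\|u_t\|^2\le Y^2+\kappa_\tau F-\kappa_t\|q\|^2\le Z+\kappa_tD$. Since $U^2\le Z$, (2) yields
$$y_t(u_t)^2\le Z+\kappa_tD.$$
Third, the subspace $S+\operatorname{span}\{\phi_t\}$ belongs to $\mathcal S$ and has dimension $d+1$. Its squared distance from $v_t$ is $\|q\|^2-(\psi^Tq)^2/s$. Applying (7a) to it gives
$$(\psi^Tq)^2\ge s(R_{d+1}-D).$$

The component of $v_{t+1}$ orthogonal to $S$ is
$$q'=q+\beta_t\psi\big(y_t(u_t)-\phi_t^Tp-\psi^Tq\big).$$
Apply (4) with $y=y_t(u_t)-\phi_t^Tp$, and use $y^2\le2y_t(u_t)^2+2(\phi_t^Tp)^2$. The three estimates give
$$\begin{aligned}\|q'\|^2-\|q\|^2&\le\beta_t\big[2Z+2\kappa_tD+2(1-s)D-s(R_{d+1}-D)\big]\\&\le\beta_t\big[2Z+2(1+\kappa_t)D-\eta^2R_{d+1}\big]\\&=\beta_t\big[2Z+2(1+\kappa_t)R_d-\eta^2R_{d+1}\big]+2(\alpha_t+\beta_t)(D-R_d).\end{aligned}$$
The last bracket is non-positive, because $\eta^2R_{d+1}=2(1+\kappa_0)(Z+R_d)$. Also $2(\alpha_t+\beta_t)\le1$. Hence
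$$\|q'\|^2\le\|q\|^2+D-R_d=F-R_d,$$
which completes the induction.

Thus $\|v_t\|^2\le F$ and $\|u_t\|^2\le Y^2+\kappa_\tau F$ for all $t\ge\tau$. For constant $\kappa$ and zero initialization, we may take $\tau=0$, $Y=U$ and $F=4g^KU^2$. $\square$

### 3.2 Convergence analysis

Convergence requires some regularity of the data, since the limit (3) depends on $\mu$. We use the averaging condition of Kushner and Clark [20]. Call a real sequence $(\xi_t)$ *negligible* if
$$\lim_{t\to\infty}\ \sup\Big\{\Big|\sum_{s=t}^{t'}\beta_s\xi_s\Big| : t'\ge t,\ \sum_{s=t}^{t'}\beta_s\le2\Big\}=0 .$$
A stream *has limiting frequencies* $\mu$ if $f(o_t)-\mathbb E_\mu f$ is negligible for every function $f(x,a,r,x')$ that is affine in $r$.

**Theorem 2.** *Let $\mathcal X$ be finite. Assume (A), (B), $\sum_t\alpha_t=\infty$ and $\beta_t\to0$. On every stream with limiting frequencies $\mu$ such that $\Sigma_\mu$ is non-singular, $(u_t,v_t)$ converges to the solution of (3).*

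The hypothesis on frequencies holds with probability 1 for independent samples if $\sum_t\beta_t^2<\infty$, by martingale convergence. If $\beta_t$ is also non-increasing, it holds along the trajectory of any fixed policy whose state chain is irreducible. Indeed, Poisson's equation writes $f(o_t)-\mathbb E_\mu f$ as a bounded martingale difference plus $h(x_t)-h(x_{t+1})$ for some function $h$, and both $\beta$-weighted series converge. In particular, online CQL with such a policy converges with $\alpha_t=\beta_t$.

#### 3.2.1 Proof of Theorem 2

We use the following lemma, proved in Appendix A.

**Lemma 2.** *Assume (B) and $\sum_t\alpha_t=\infty$. If $V_t\ge0$ and $V_{t+1}\le(1-c\alpha_t)V_t+\alpha_t\xi_t$, where $c\in(0,1]$ and $(\xi_t)$ is negligible, then $V_t\to0$. The same holds with $\beta_t$ in place of $\alpha_t$ in the recursion.*

*Proof of Theorem 2.* By Theorem 1 the iterates are bounded, so they move by $O(\beta_t)$ at step $t$. Write $\tilde u=u-u^*$ and $\tilde v=v-v^*$, and define
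$$f_1(u,v,o)=2\tilde u^T(\phi\phi^Tv-u),\qquad f_2(u,v,o)=2\tilde v^T\phi\,\big(y_o(u)-\phi^Tv\big).$$
Let $\bar f_i(u,v)$ be their means under $\mu$.

The functions of $o$ that are affine in $r$ form a finite-dimensional space. In a basis of this space, the coefficients of $f_i(u_t,v_t,\cdot)$ are bounded. Their total variation is also uniformly bounded over windows with $\sum\beta_s\le2$. Summation by parts therefore shows that $f_i(u_t,v_t,o_t)-\bar f_i(u_t,v_t)$ is negligible.

Let $\sigma=(\tilde v^T\Sigma_\mu\tilde v)^{1/2}$. By (2), (3), $\|\Sigma_\mu\|\le1$ and the Cauchy–Schwarz inequality,
$$\bar f_1\le2\sigma\|\tilde u\|-2\|\tilde u\|^2,\qquad\bar f_2\le2\gamma\sigma\|\tilde u\|-2\sigma^2 .$$
Consequently,
$$\bar f_1+\bar f_2\le-(1-\gamma)\big(\|\tilde u\|^2+\sigma^2\big),\qquad\bar f_2\le\|\tilde u\|^2-\sigma^2.\tag{8}$$

Put $V_t=\|\tilde u_t\|^2+\kappa_t\|\tilde v_t\|^2$. Expanding the squares and using $\kappa_{t+1}\le\kappa_t$,
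$$V_{t+1}\le V_t+\alpha_t(f_1+f_2)(u_t,v_t,o_t)+O(\alpha_t\beta_t).$$
Since $\Sigma_\mu$ is non-singular and $\kappa_t\le\kappa_0$, (8) gives $(\bar f_1+\bar f_2)(u_t,v_t)\le-cV_t$ for some $c\in(0,1]$. Sequences tending to zero are negligible, so Lemma 2 gives $V_t\to0$. Hence $u_t\to u^*$.

Similarly, $\|\tilde v_{t+1}\|^2=\|\tilde v_t\|^2+\beta_tf_2(u_t,v_t,o_t)+O(\beta_t^2)$. The second bound in (8), the fact that $\tilde u_t\to0$, and the second form of Lemma 2 give $v_t\to v^*$. $\square$

### 3.3 Time-scale analysis

We now drop (C). Let $A_t=\sum_{s\le t}\alpha_s$. On the same stream, consider the recursion
$$w_{t+1}=(1-\alpha_t)w_t+\alpha_t\phi_t\,y_t(w_t),\qquad w_0=u_0,\tag{9}$$
which has no main network. By (2), $\|w_t\|\le\max\{U,\|u_0\|\}$.

**Theorem 3.** *Assume (B) and $A_t\to\infty$, and fix $\gamma\in[0,1)$. The following are equivalent.*

1. *The sequence $(u_t)$ is bounded for every MDP, all features satisfying (A), every initial condition and every stream.*
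2. $\sup_t\kappa_tA_t<\infty$.

*When they hold, on every stream,*
$$\limsup_{t\to\infty}\|u_t-w_t\|\le\frac{4U}{1-\gamma}\limsup_{t\to\infty}\sqrt{\kappa_tA_t}.\tag{10}$$

For $\alpha_t\propto(t+1)^{-a}$ and $\beta_t\propto(t+1)^{-b}$ with $0\le b\le a\le1$, condition 2 reads
$$2a\ge1+b\quad\text{and}\quad b<1.$$
The pair $(a,b)=(0.7,0.6)$ meets the step-size requirements of [1] but fails this condition. The pair $(1,0)$, with a constant main step size, satisfies it.

The bound (10) involves neither $K$ nor any covariance matrix. When $\kappa_tA_t\to0$, it says that the main network has asymptotically no influence on the target network, even on streams where $v_t$ is unbounded. The reason is that the weighted residuals in (1b) telescope, a property also exploited in [21].

#### 3.3.1 Proof of Theorem 3

*Proof. Sufficiency.* Let
$$W_t=\|u_0\|^2+\kappa_0\|v_0\|^2+U^2\Big(1+\sum_{s<t}\alpha_s\Big),\qquad\zeta_t=\sqrt{\kappa_tW_t}.$$
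Summing (5) gives $\kappa_t\|v_t\|^2\le W_t$ and $\kappa_t\|v_{t+1}\|^2\le W_{t+1}$. In particular, $\kappa_t\|v_t\|\le\zeta_t$.

Put $\Delta_t=u_t+\kappa_tv_t-w_t$. The terms containing $\phi_t\phi_t^Tv_t$ cancel in $u_{t+1}+\kappa_tv_{t+1}$, so
$$\Delta_{t+1}=(1-\alpha_t)\Delta_t+\alpha_t\kappa_tv_t+\alpha_t\phi_t\big(y_t(u_t)-y_t(w_t)\big)-(\kappa_t-\kappa_{t+1})v_{t+1}.$$
We have $\|u_t-w_t\|\le\|\Delta_t\|+\zeta_t$. Since $W_{t+1}\le(1+\alpha_t)W_t$, we also have
$$(\kappa_t-\kappa_{t+1})\|v_{t+1}\|\le2\big(\sqrt{\kappa_t}-\sqrt{\kappa_{t+1}}\big)\sqrt{W_{t+1}}\le(2+\alpha_t)\zeta_t-2\zeta_{t+1}.$$
By (2), the quantity $E_t=\|\Delta_t\|+2\zeta_t$ therefore satisfies
$$E_{t+1}\le\big(1-(1-\gamma)\alpha_t\big)E_t+4\alpha_t\zeta_t .$$
Hence $\limsup E_t\le4\limsup\zeta_t/(1-\gamma)$. As $\|u_t-w_t\|\le E_t$ and $W_t/A_t\to U^2$, we obtain (10), and with it boundedness.

*Necessity.* Let $B_t=\sum_{s\le t}\beta_s$. If $\kappa_t\le C/\sqrt{B_t}$ for all $t$, then
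$$A_t\le C\sum_{s\le t}\beta_s/\sqrt{B_s}\le2C\sqrt{B_t},$$
and $\kappa_tA_t\le2C^2$. So if condition 2 fails, $\kappa_t\sqrt{B_t}$ is unbounded.

Consider a ladder with states $n=0,1,2,\dots$ and three deterministic actions: climb one rung, stay, and return to $0$. Every reward is $1$, and there is one feature, $\phi(n,a)=2^{-n}$. Starting from $u_0=v_0=0$, the iterates are non-negative, so $y_t(u_t)\ge1$. It suffices to show that any finite trajectory can be extended to make $u$ as large as we wish. Repeating such extensions gives an unbounded run.

Let the given trajectory have length $t_1$. Choose $T$ with $\kappa_T\sqrt{B_T}$ large, which also makes $B_T$ large. Let $s$ be the last time with $\sum_{j=s}^T\beta_j\ge1$; this sum is at most $3/2$. Choose $N$ with $4^N\le B_T/2<4^{N+1}$. Return to $0$, climb to $N$, occupy $N$ through time $s-1$, and occupy $0$ at times $s,\dots,T$.

For large $B_T$, the main step sizes used at rung $N$ sum to at least
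$$B_T-\tfrac32-\tfrac12(t_1+N+1)\ge4^N .$$
At that rung, $1-2^{-N}v_{t+1}\le(1-4^{-N}\beta_t)(1-2^{-N}v_t)$. Hence
$$v_s\ge(1-e^{-1})2^N\ge\sqrt{B_T/32}.$$
At times $s,\dots,T$ we have $v_{t+1}\ge(1-\beta_t)v_t\ge4^{-\beta_t}v_t$, so $v_t\ge v_s/8$. The target step sizes at these times sum to at least $\kappa_T$. Therefore
$$u_{T+1}\ge(1-e^{-\kappa_T})\,v_s/8\ge c\,\kappa_T\sqrt{B_T},$$
where $c>0$ depends only on $\kappa_0$. $\square$

## 4 Counterexamples

We give three examples of increasing complexity. They concern the hypothesis on the step sizes, the size of the bound in Theorem 1, and the gap between boundedness and convergence.

### 4.1 $\theta\to2\theta$ with an intermittent target

Take one state, zero rewards, and two actions with features $1$ and $\frac12$, as in the rescaled example of [3]. Play the actions alternately, starting with the first, and update the target only at even times:
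$$\alpha_{2k}=\bar\alpha_k,\qquad\alpha_{2k+1}=0,\qquad\beta_{2k}=\beta_{2k+1}=\bar\beta_k .$$
Here $\bar\alpha_k,\bar\beta_k\in(0,\frac14]$ are square-summable but not summable, and $\bar\alpha_k=o(\bar\beta_k)$. These step sizes meet the requirements of [1], but their ratio is not monotone.

**Proposition 1.** *If $\gamma>5/6$ and $u_0,v_0>0$, then $u_t$ and $v_t$ tend to infinity.*

*Proof.* The iterates stay positive, and two steps map $(u,v)$ to
$$u'=(1-\bar\alpha_k)u+\bar\alpha_kv,\qquad v'=\big(1-\tfrac14\bar\beta_k\big)\big[(1-\bar\beta_k)v+\bar\beta_k\gamma u\big]+\tfrac12\bar\beta_k\gamma u'.$$
Fix $c\in(1,6\gamma/5)$ and let $m=\min\{u,v/c\}$. Then
$$u'\ge\big(1+(c-1)\bar\alpha_k\big)m,\qquad v'\ge\big(c+\bar\beta_k(\tfrac32\gamma-\tfrac54c)\big)m .$$
For large $k$, the quantity $m$ is thus multiplied by at least $1+(c-1)\bar\alpha_k$. The product of these factors diverges. $\square$

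### 4.2 Exponentially large excursions

Let $e_1,\dots,e_K$ be the standard basis, put $e_0=e_{-1}=0$, and define
$$\psi_j=\tfrac23\big(e_j+e_{j-1}+\tfrac12e_{j-2}\big).$$
Take one non-terminal state with $2K$ actions $(j,\pm)$. Action $(j,\pm)$ has feature $\psi_j$, pays $\pm1$ and ends the episode.

These features satisfy (A) and are well conditioned. The matrix with columns $\psi_j$ is $\frac23(I+\frac{1+i}2J)(I+\frac{1-i}2J)$, where $J$ is a shift. Its least singular value is at least $\frac23(1-2^{-1/2})^2>\frac1{18}$, so $\eta>\frac1{18}$ for every $K$.

**Proposition 2.** *For any constant step sizes satisfying (B), some sequence of actions leads from $u_0=v_0=0$ to $\|v_t\|\ge(4/3)^K$.*

*Proof.* Let $T_j=I-\beta\psi_j\psi_j^T$. For a vector $z_0$ and a word $j_1\dots j_n$, put $z_k=T_{j_k}z_{k-1}$, and call $\sum_k\beta|\psi_{j_k}^Tz_{k-1}|$ the *gain* of the word from $z_0$. Playing the word backwards, with reward $r_k$ on letter $j_k$, gives
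$$z_0^Tv_n=\sum_k\beta r_k\psi_{j_k}^Tz_{k-1}.$$
For suitable signs $r_k$, this equals the gain.

Let $\ell_j(z)$ be the supremum of the gain from $z$ over words in $\{1,\dots,j\}$. By Theorem 1 it is a finite seminorm, hence continuous. Put $L_j=\ell_j(e_j)$ and $L_0=L_{-1}=0$. It suffices to show that $L_K>(4/3)^K$.

Words in $\{1,\dots,j-1\}$ fix $e_j$ and gain nothing from it. They also preserve $H=\operatorname{span}\{e_1,\dots,e_{j-1}\}$. Since $\psi_1,\dots,\psi_{j-1}$ span $H$, the product $T_{j-1}\cdots T_1$ is a strict contraction on $H$.

Starting from $z+ce_j$ with $z\in H$, we can therefore gain almost $\ell_{j-1}(z)$, then move arbitrarily close to $ce_j$, and then gain almost $|c|L_j$. By induction,
$$\ell_j\Big(\sum_{i\le j}c_ie_i\Big)\ge\sum_{i\le j}|c_i|L_i .$$
From $e_j$, the letter $j$ gains $\frac23\beta$ and leads to $(1-\frac49\beta)e_j-\frac49\beta(e_{j-1}+\frac12e_{j-2})$. Hence
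$$L_j\ge\tfrac23\beta+\big(1-\tfrac49\beta\big)L_j+\tfrac49\beta\big(L_{j-1}+\tfrac12L_{j-2}\big).$$
That is, $L_j\ge\frac32+L_{j-1}+\frac12L_{j-2}$. Thus $L_1\ge\frac32$, $L_2\ge3$, and $L_j>(4/3)^j$ by induction. $\square$

### 4.3 Rock-paper-scissors

Greedy exploration is known to cause oscillations under function approximation [22]. For CQL it can do so with one-hot features, where ordinary $Q$-learning converges [23].

Fix $\gamma,\epsilon\in(0,1)$ and put $p=\epsilon/(6+\epsilon)$. Indices are taken modulo 3. Every episode starts in a state $x^\circ$.

- In $x^\circ$ there are three actions. Action $i$ pays $0$ and leads to state $s_i$ with probability $p$, and otherwise to state $d_i$.
- In $d_i$, action *stop* pays $0$ and ends the episode. Action *go* pays $-1$ and leads to $s_{i-1}$.
- In $s_i$, the only action pays $-1$ and ends the episode.

The features are one-hot, and the behavior is $\epsilon$-greedy with respect to $Q_{v_t}$. We set $u_0=0$ and initialize $v_0$ to the immediate rewards. The step sizes are $\alpha_t=(t+9)^{-1}$ and $\beta_t=(t+9)^{-b}$, with $\frac12<b<1$. They satisfy both (B) and the requirements of [1].

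**Proposition 3.** *With positive probability, neither $u_t$ nor $v_t$ converges.*

The proof is in Appendix B. Its mechanism is that the target network stores minus the visit frequency of each $s_i$, so the agent chooses the action $i$ whose state $s_i$ has been visited least. That choice produces visits to $s_i$, three times as many to $s_{i-1}$, and none to $s_{i+1}$. The agent is thus running fictitious play in a rock-paper-scissors game of the kind in which fictitious play cycles [24, 25].

## 5 Conclusions and future work

On finite problems, the stability of CQL comes from the form of its target update together with a monotone step-size ratio. It needs neither a replay buffer nor two time scales. The buffer supplies limiting frequencies, which a fixed ergodic behavior policy also supplies and an $\epsilon$-greedy policy may not. Separation of time scales matters on infinite problems, where $\alpha_t/\beta_t=O(1/\sum_{s\le t}\alpha_s)$ is exactly what keeps the target bounded.

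The bound in Theorem 1 is necessarily exponential in $K$, but we have not determined the best base. It would also be useful to identify the adaptive behavior policies under which CQL converges.

# Supplementary Material

## A Proof of Lemma 2

Cut time into consecutive windows $[t_n,t_{n+1})$ on each of which $\sum\beta_s\in[1,\frac32]$, and put $k_n=\kappa_{t_n}$. Let $\delta_n$ be the largest absolute partial sum of $\beta_s\xi_s$ from the start of window $n$ within that window. Then $\delta_n\to0$.

For $t_n<t\le t_{n+1}$, unrolling the recursion gives
$$V_t\le V_{t_n}\prod_{s=t_n}^{t-1}(1-c\alpha_s)+\sum_{s=t_n}^{t-1}\omega_s\beta_s\xi_s,\qquad\omega_s=\kappa_s\prod_{j=s+1}^{t-1}(1-c\alpha_j).$$
The weight $\omega_s$ is the product of a non-increasing sequence in $[0,k_n]$ and a non-decreasing sequence in $[0,1]$. It is thus at most $k_n$ and has total variation at most $2k_n$. By summation by parts, the sum is at most $3k_n\delta_n$.

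Over a full window, $\sum\alpha_s\ge k_{n+1}$. With $c'=(1-e^{-c\kappa_0})/\kappa_0$, we get
$$V_{t_{n+1}}\le(1-c'k_{n+1})V_{t_n}+3\delta_nk_{n+1}+3\delta_n(k_n-k_{n+1}).$$
Here $\sum_nk_n\ge\frac23\sum_t\alpha_t=\infty$, the middle term is $o(k_{n+1})$, and the last term is summable. Hence $V_{t_n}\to0$. Inside window $n$ we have $V_t\le V_{t_n}+3k_n\delta_n$, so $V_t\to0$.

The second form of the lemma follows by the same argument with $\kappa_t\equiv1$. $\square$

## B Proof of Proposition 3

### B.1 Reduction to visit counts

Episode $k$ starts at a time $t_k\in[2k,3k]$. Let $N_k(j)$ be the number of earlier visits to $s_j$, and let $a_k$ be the greedy action in $x^\circ$ at time $t_k$, with ties broken by a fixed rule.

The step sizes give $(t+8)u_t=\sum_{s<t}\phi_s\phi_s^Tv_s$. By induction,
$$v_t(s_j)=-1,\qquad v_t(d_j,\text{stop})=0,\qquad v_t(d_j,\text{go})\le-1 .$$
Therefore
$$u_{t_k}(s_j)=-\frac{N_k(j)}{t_k+8},\qquad\max_au_t(d_j,a)=0.$$
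Action *go* is taken with probability $\epsilon/2$, and $(1-p)\epsilon/2=3p$. Given the past, episode $k$ thus visits $s_j$ with probability
$$\nu+\lambda\mathbf 1\{a_k=j\}+3\lambda\mathbf 1\{a_k=j+1\},\qquad\lambda=(1-\epsilon)p,\quad\nu=\tfrac43\epsilon p.\tag{11}$$
Its length is 3 with probability $3p$ and 2 otherwise, so $t_k/k\to2+3p$ almost surely.

### B.2 The greedy action is almost least visited

Fix $i$ and put $\Delta_k=v_{t_k}(x^\circ,i)-\gamma p\,u_{t_k}(s_i)$. The iterates are uniformly bounded by Theorem 1. Hence
$$\Delta_{k+1}=(1-\beta_{t_k}\pi_k)\Delta_k+\beta_{t_k}\xi_{k+1}+O(1/k),$$
where $\pi_k\ge\epsilon/3$ is the conditional probability of action $i$, and $\xi_{k+1}$ is a bounded martingale difference.

Fix $m$, and let $T_k=\sum_{l=m}^{k-1}\beta_{t_l}\xi_{l+1}$ and $T^*=\sup_{k\ge m}|T_k|$. By Doob's inequality, the second moment of $T^*$ given the first $m$ episodes is $O(m^{1-2b})$. Moreover,
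$$\Delta_{k+1}-T_{k+1}=(1-\beta_{t_k}\pi_k)(\Delta_k-T_k)+\beta_{t_k}\pi_k\big(-T_k+O(k^{b-1})\big).$$
For all $k\ge5m/4$ and some constant $c>0$, it follows that
$$|\Delta_k|\le O\big(e^{-cm^{1-b}}\big)+2T^*+O(m^{b-1}).$$
Thus $\sup_{k\ge5m/4}|\Delta_k|\to0$ in conditional probability, uniformly over the first $m$ episodes. Since this supremum is monotone in $m$, also $\Delta_k\to0$ almost surely.

Write $\underline N_k=\min_jN_k(j)$. As $a_k$ is greedy, $N_k(a_k)-\underline N_k$ is at most $2(3k+8)/(\gamma p)$ times the largest of the three errors $|\Delta_k|$. Therefore
$$N_k(a_k)-\underline N_k=o(k)\quad\text{almost surely.}\tag{12}$$

Set $\delta=\lambda^2/800$, and take $m$ large and divisible by 4. Given any first $m$ episodes, the following both hold with probability at least $\frac12$.

- **(E1)** $N_k(a_k)\le\underline N_k+\delta k$ for all $k\ge5m/4$.
- **(E2)** For all $k\ge m$ and all $j$, the count $N_k(j)-N_m(j)$ is within $\delta k$ of the sum of (11) over episodes $m,\dots,k-1$.

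The first follows from the estimates above, and the second from Azuma's inequality and a union bound. Let $\mathcal E$ be the event that the first $m$ episodes all visit $s_0$ and that (E1) and (E2) hold. It has positive probability.

### B.3 The counts stay apart

Put $D_k=\sum_jN_k(j)-3\underline N_k$. On $\mathcal E$, at $k=5m/4$ we have $D_k\ge3m/4\ge\lambda k/2$. We show that, on $\mathcal E$ and for $k\ge5m/4$, the inequality $D_k\ge\lambda k/2$ passes from $k$ to
$$k'=k+\lceil\lambda k/8\rceil\le2k .$$

Let $j$ maximize $N_k(\cdot)$. Then $N_k(j)-\underline N_k\ge\lambda k/4$. Since $\lceil\lambda k/8\rceil+\delta k'<\lambda k/4$ for large $m$, (E1) shows that $j$ is never greedy during $[k,k')$.

Put $i=j-1$, so that the greedy actions during $[k,k')$ lie in $\{i-1,i\}$. Let $l$ be the first episode in this interval at which $i$ is greedy, or $l=k'$ if there is none.

During $[k,l)$ the greedy action is $i-1$, so by (11) the count of $s_{i-1}$ has drift $\lambda+\nu$. During $[l,k')$ the count of $s_i$ has drift at most $\lambda+\nu$, because $i+1=j$ is not greedy. Apply (E1) at the start of each non-empty interval and (E2) across it. This gives
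$$\underline N_{k'}\le\underline N_k+(\lambda+\nu)(k'-k)+6\delta k'.$$
By (11) and (E2), the total count grows by at least $(4\lambda+3\nu)(k'-k)-6\delta k'$. Hence
$$D_{k'}\ge D_k+\lambda(k'-k)-24\delta k'\ge\lambda k'/2 .$$
Iterating, $\limsup_kD_k/k\ge\lambda/2$ on $\mathcal E$.

### B.4 No limit is possible

We work on $\mathcal E$, excluding a null set. Suppose the three entries $u_t(s_j)$ converge. Then $N_k(j)/k\to n_j$ for each $j$, and by B.3 the limits are not all equal.

Let $j$ maximize $n_j$, and put $i=j-1$. By (12), action $j$ is eventually never greedy. Let $f$ be a subsequential limit of the fraction of episodes in which $i$ is greedy. By (11) and the strong law for bounded martingale differences,
$$n_i=\nu+\lambda f,\qquad n_{i-1}=\nu+\lambda(1-f)+3\lambda f,\qquad n_j=\nu+3\lambda(1-f).$$
Thus $n_{i-1}>n_i$, so by (12) action $i-1$ is also eventually never greedy. This forces $f=1$. Then $n_j=\nu<n_i$, contradicting the choice of $j$.

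So the entries $u_t(s_j)$ do not all converge. Since $\Delta_k\to0$ and $\gamma p>0$, and $u_t$ moves by $O(1/t)$ per step, the entries $v_t(x^\circ,j)$ do not all converge either. $\square$
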